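# A universal optimal control problem with semi-algebraic mixed constraints, and the gap between regularity and weak regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Arutyunov, Karamzin, Pereira and Silva [1] prove a maximum principle for the mixed constraint $R(x,u,t)\in C$ along regular processes when $C$ is closed, and a weaker one along weakly regular processes when $C$ is, for instance, semi-algebraic. We show that without regularity the semi-algebraic case contains the general one. For given dimensions, a single problem with a closed semi-algebraic mixed constraint reproduces every problem with Borel data. For a suitable value of one initial coordinate, the admissible processes correspond bijectively and with equal costs, by inserting pauses and auxiliary coordinates. The families of Lipschitz arcs that can be generated in this way are exactly the Suslin sets.*

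*This separates the two regularity notions. Take an autonomous problem with dynamics $\dot x=u$, bounded controls, linear cost and free right endpoint. The points of a segment at which staying at rest is a strong local minimum form an $F_\sigma$ set under regularity. Under weak regularity they can form any co-Suslin set, for one fixed semi-algebraic constraint. We also construct a coercive polynomial Lagrangian for which the set of boundary data admitting a minimizer is not Borel.*

**Key words:** *Optimal Control, Mixed Constraints, Regularity, Semi-algebraic Sets, Suslin Sets*

## 1. Problem statement and basic definitions

The object of this paper is the problem

$$\begin{cases} J=\varphi(x(0),x(1))+\int_0^1 f_0(x,u,t)\,dt\to\min,\\ \dot x=f(x,u,t),\quad t\in[0,1],\\ R(x,u,t)\in C,\\ (x(0),x(1))\in K,\end{cases}\tag{1}$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. An admissible process consists of a Lipschitz arc and an essentially bounded measurable control that satisfy the constraints for a.a. $t$ and make $f_0$ summable. Controls equal a.e. are identified. A process is a *strong local minimum* if no admissible process with a uniformly close arc has a smaller cost.

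The data of (1) are called *Borel* if $\varphi,f_0,f,R$ are Borel maps and $C,K$ are Borel sets. The problems of [1] are of this kind after a change on a null set of times.

Put $U(x,t)=\{u: R(x,u,t)\in C\}$. In the following definition, which is taken from [1], $R$ is smooth, $C$ is closed, and $N_C$ is the limiting normal cone [3].

**Definition 1** *A point $u\in U(x,t)$ is $\varepsilon$-regular if $|\eta\,\frac{\partial R}{\partial u}(x,u,t)|\ge\varepsilon|\eta|$ for all $\eta\in N_C(R(x,u,t))$. A process $(x^*,u^*)$ is regular if, for some $\varepsilon>0$ and a.a. $t$, every point of $U(x^*(t),t)$ is $\varepsilon$-regular. It is weakly regular if this is required of the point $u^*(t)$ only.*

For weakly regular processes, the maximum condition of [1] involves only the closure of the set of $\varepsilon$-regular points. Its proof needs a further hypothesis on the constraint, which holds when $C$ is semi-algebraic. This raises two questions.

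- How much does semi-algebraicity restrict a problem in which irregular points are present?
- Can the maximum principle be supplemented by conditions that account fully for the irregular points?

Theorems 1–3 answer the first question and Theorem 4 the second. We need some terminology to state them.

**Definition 2** *A subset of a Euclidean space is elementary if it is a finite union of sets, each given by finitely many non-strict polynomial inequalities with integer coefficients.*

Elementary sets are closed and semi-algebraic. They are preserved by finite unions and intersections. We shall construct systems

$$(X,\dot X,t)\in S\quad\text{for a.a. } t\in[0,2],\qquad X=(a,y,\tau,W),\tag{2}$$

with $S$ elementary. This is a geometric mixed constraint in which the control is the velocity and $R$ is the identity. The block $a$ is constant in time and is called the *code*. The block $y\in\mathbb R^d$ is the *output*, the scalar $\tau$ is the *clock*, and $W$ is auxiliary.

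**Definition 3** *An $a$-process is a Lipschitz solution of (2) with code $a$ and with $\tau(0)=0$, $W(0)=0$. No condition is put on $y(0)$ or $X(2)$. A Lipschitz arc $\gamma:[0,1]\to\mathbb R^d$ is the trace of the process if $\tau$ is a nondecreasing map of $[0,2]$ onto $[0,1]$ and $y=\gamma\circ\tau$.*

**Definition 4** *A schedule is a sequence of disjoint nonempty intervals $G_j=(\alpha_j,\beta_j)\subset(0,2)$, $j\ge1$, with rational ends and total length $1$, whose union $G$ is dense in $[0,2]$. Its clock is $\tau_G(t)=\operatorname{meas}([0,t]\setminus G)$.*

Thus $\gamma\circ\tau_G$ is the arc $\gamma$ with the pauses $G_j$ inserted. For rational $\varepsilon\in(0,1)$ one may take the interval $(1+\varepsilon,2)$ together with the gaps of a Cantor set of measure $1$ in $[0,1+\varepsilon]$. The whole arc is then run through with total delay $\varepsilon$.

Write $\mathbb N=\{0,1,\dots\}$. A subset of a complete separable metric space is *Suslin* (or analytic) if it equals $F(Z)$, where $Z\subset\mathbb N^{\mathbb N}$ is closed and $F$ is continuous. Its complement is then *co-Suslin*. We use the following facts [4, §§4, 13–15].

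- For a Borel set, $F$ can be taken injective. For a nonempty compact set, one can take $Z=\{0,1\}^{\mathbb N}$.
- A continuous image of a Borel set is Suslin. It is Borel if the map is injective on that set.
- Countable intersections of Suslin sets are Suslin. Some Suslin subsets of $[0,1]$ are not Borel.

Sets of arcs are always regarded as subsets of the space of continuous arcs with the uniform norm. The Lipschitz arcs form an $F_\sigma$ set there. The derivative $\dot x(t)$, defined as the limit of a fixed sequence of difference quotients and as $0$ where that limit fails to exist, is a Borel function of $(x,t)$. By Tonelli's theorem, $x\mapsto\int g(x,\dot x,t)\,dt$ is a Borel function on the Lipschitz arcs for each Borel $g\ge0$. In particular, the Lipschitz arcs that satisfy a Borel constraint on $(x,\dot x,t)$ a.e. form a Borel set.

## 2. Main Results

**Theorem 1 (Universal constraint)** *For every $d\ge1$ there is a system (2) of state dimension $7d+47$, with $S$ elementary and $a$ scalar, that has the following properties. All components of the velocity except $\dot y$ are bounded on $S$, and every $a$-process has a trace.*

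*(a) Let a schedule and a Suslin set $\mathcal A$ of Lipschitz arcs $[0,1]\to\mathbb R^d$ be given. Then there is $a\in[-1,1]$ such that all $a$-processes have the clock $\tau_G$ and the set of their traces is $\mathcal A$. If $\mathcal A$ is Borel, then $a$ can be chosen so that each arc of $\mathcal A$ is the trace of exactly one $a$-process.*

*(b) Conversely, for every $a$ the set of traces is Suslin. It is Borel if distinct $a$-processes have distinct traces.*

The proof rests on two lemmas. The first shows that during a pause a semi-algebraic system can choose integers and verify a polynomial condition on them. The second lets one real number supply an arbitrary countable list of conditions.

Fix $p\ge1$ and an elementary set $\Sigma$, called the *test*, of points

$$(a,\xi,\mathbf k),\qquad \xi=(\alpha,\beta,b,y)\in\mathbb R^{d+3},\quad \mathbf k=(k_1,\dots,k_p)\in\mathbb R^p.$$

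The auxiliary block is $W=(h,\rho,Y,z_0,\dots,z_{p+1})$, where $h,\rho\in\mathbb R$, $Y\in\mathbb R^{p+3}$ and $z_j\in\mathbb C=\mathbb R^2$. With $j$ running through $0,\dots,p+1$, impose

$$0\le t\le2,\qquad \dot a=0,\qquad t\dot h=h,\qquad 0\le\dot h\le1,\tag{3}$$

$$\begin{gathered}|Y|^2\le49\rho,\qquad |z_j|^3\le\rho,\qquad \rho\dot y=0,\qquad \rho\dot Y=\dot\rho Y,\\ |\dot\rho|\le1,\qquad|\dot Y|\le7,\qquad|\dot z_j|\le1.\end{gathered}\tag{4}$$

In particular $\rho\ge0$. When $\rho>0$, write

$$(\alpha,\beta,\omega,\mathbf k)=Y/\rho,\qquad k_0=1,\qquad k_{p+1}=\kappa=1+k_1+\dots+k_p .$$

We require that either $\rho=0$ or

$$\begin{gathered}k_j\ge0,\qquad 6\le\omega\le7,\qquad \alpha\ge0,\qquad\beta\le2,\qquad \kappa^2\rho=\min\{t-\alpha,\beta-t\},\\ \kappa(\beta-\alpha)\dot z_j=\mathrm i\,k_j(\kappa\omega z_j+\beta-\alpha),\qquad \big(a,(\alpha,\beta,\dot h,y),\mathbf k\big)\in\Sigma.\end{gathered}\tag{5}$$

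Multiplying the relations (5) by powers of $\rho$ shows that (3)–(5) define an elementary set.

The Lipschitz solutions of (3) are $a=\mathrm{const}$, $h=bt$ with $b\in[0,1]$. Fix $a$, $b$ and a Lipschitz arc $y:[0,2]\to\mathbb R^d$. A *certificate* is a family of disjoint nonempty intervals $(\alpha,\beta)\subset(0,2)$ such that $y$ is constant on each of them, and each carries a label $\mathbf k\in\mathbb N^p$ with $(a,(\alpha,\beta,b,y),\mathbf k)\in\Sigma$.

**Lemma 1** *For fixed $a,b,y$, the Lipschitz solutions $(\rho,Y,z)$ of (4), (5) are in one-to-one correspondence with the certificates. The solution vanishes outside the intervals of its certificate. On an interval $(\alpha,\beta)$ with label $\mathbf k$ it is*

$$\rho=\frac{\min\{t-\alpha,\beta-t\}}{\kappa^2},\quad Y=\rho\,(\alpha,\beta,2\pi,\mathbf k),\quad z_j=\frac{\beta-\alpha}{2\pi\kappa}\Big(e^{2\pi\mathrm ik_j\frac{t-\alpha}{\beta-\alpha}}-1\Big).\tag{6}$$

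**Proof.** Take a solution. The first two inequalities in (4) hold for all $t$ by continuity, so $Y$ and $z$ vanish wherever $\rho$ does.

Let $I$ be a component of $\{\rho>0\}$. By (4), both $y$ and $Y/\rho$ are constant on $I$. By (5) and continuity, $\kappa^2\rho=\min\{t-\alpha,\beta-t\}$ on the closure of $I$. Hence $I\subset(\alpha,\beta)\subset(0,2)$. It follows that $\rho$ vanishes at both ends of $I$, and so $I=(\alpha,\beta)$.

Since $z_j(\alpha)=0$, the linear equation in (5) gives

$$z_j(t)=\frac{\beta-\alpha}{\omega\kappa}\Big(e^{\mathrm i\omega k_j\frac{t-\alpha}{\beta-\alpha}}-1\Big).$$

The condition $z_j(\beta)=0$ means $\omega k_j\in2\pi\mathbb Z$. For $j=0$ this gives $\omega=2\pi$, because $6\le\omega\le7$. For the other $j$ it then gives $k_j\in\mathbb N$. Thus the components form a certificate and (6) holds.

Conversely, take a certificate and define $\rho,Y,z$ by (6), extended by zero. On one of its intervals put $\delta=\min\{t-\alpha,\beta-t\}\le1$. We have $|(\alpha,\beta,2\pi,\mathbf k)|^2\le48+\kappa^2\le49\kappa^2$. Therefore

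$$|Y|^2\le49\kappa^2\rho^2=49\delta\rho\le49\rho,\qquad|\dot\rho|\le1,\qquad|\dot Y|\le7 .$$

Further, $|\dot z_j|=k_j/\kappa\le1$ and $z_j$ vanishes at both ends, so $|z_j|\le\delta$. Also $|z_j|\le(\beta-\alpha)/(\pi\kappa)\le1/\kappa$. Hence $|z_j|^3\le\delta/\kappa^2=\rho$. The remaining relations hold by construction.

All these functions vanish at the ends of each interval, so their extensions by zero are Lipschitz with the same constants. Outside the intervals they vanish, and so do their derivatives a.e. Thus (4) and (5) hold there too. Finally, the certificate can be read off from $\rho$ and $Y$. ∎

A *box* is a product of $d+3$ compact intervals with rational ends, single points being allowed.

**Lemma 2** *There is a test $\Sigma$ with $p=2d+12$ that has the following property. For every infinite sequence of distinct boxes $B_1,B_2,\dots$ there are $a\in(0,1)$ and distinct vectors $\mathbf k^1,\mathbf k^2,\ldots\in\mathbb N^p$ such that, for all $\xi\in\mathbb R^{d+3}$ and $\mathbf k\in\mathbb N^p$,*

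$$(a,\xi,\mathbf k)\in\Sigma\iff \mathbf k=\mathbf k^i\ \text{ and }\ \xi\in B_i\ \text{ for some } i.$$

*Each $|\mathbf k^i|$ can be made larger than a number prescribed in advance. For $a=-1$, no $\mathbf k\in\mathbb N^p$ passes the test.*

**Proof.** For $\mathbf m=(m_0,\dots,m_{2d+7})$ let

$$B(\mathbf m)=\{\xi:\ m_{2s}\le(m_0+1)\xi_s+m_1\le m_{2s+1},\ \ s=1,\dots,d+3\}.$$

Every box equals $B(\mathbf m)$ for some $\mathbf m\in\mathbb N^{2d+8}$, and $m_0$ can be taken arbitrarily large. Let $\Pi$ be a polynomial with integer coefficients that maps $\mathbb N^{2d+8}$ injectively into the positive integers. One is obtained by iterating the injection $(i,j)\mapsto(i+j)^2+i+1$.

Write $\mathbf k=(\mathbf m,P,Q,P',Q')$, $N=\Pi(\mathbf m)$ and $g(r)=a(Qr+Q')-(Pr+P')$. Define $\Sigma$ by

$$\xi\in B(\mathbf m),\qquad Q-1\ge Q'\ge1,\qquad(PQ'-P'Q)^2=1,\qquad g(N)\,g(N+1)\le0.\tag{7}$$

For $a=-1$ and $\mathbf k\in\mathbb N^p$ with $Q'\ge1$, both $g(N)$ and $g(N+1)$ are negative, so the test fails.

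Given the boxes, write $B_i=B(\mathbf m^i)$ with $m^i_0$ as large as required. The numbers $N_i=\Pi(\mathbf m^i)$ are distinct. Let $a$ be the irrational number with the continued fraction

$$a=[0;2,N_1,N_2,\dots],$$

and let $P_i/Q_i$, $i\ge0$, be its convergents. Put $\mathbf k^i=(\mathbf m^i,P_i,Q_i,P_{i-1},Q_{i-1})$ for $i\ge1$. We have $Q_i>Q_{i-1}\ge1$, $P_iQ_{i-1}-P_{i-1}Q_i=\pm1$, and

$$a=\frac{P_ir_i+P_{i-1}}{Q_ir_i+Q_{i-1}},\qquad r_i=[N_i;N_{i+1},\dots]\in(N_i,N_i+1).$$

So $\mathbf k^i$ satisfies (7) whenever $\xi\in B_i$.

Conversely, let $\mathbf k\in\mathbb N^p$ satisfy (7). Then $a=(Pr+P')/(Qr+Q')$ for some $r\in[N,N+1]$. This $r$ is irrational, so $r>1$. We use the following classical fact [5, Theorem 172]. If $a$ has such a representation with $r>1$, $Q>Q'>0$ and $PQ'-P'Q=\pm1$, then $P'/Q'$ and $P/Q$ are consecutive convergents of $a$, and $r$ is the next complete quotient. Hence $(P,Q,P',Q',r)=(P_i,Q_i,P_{i-1},Q_{i-1},r_i)$ for some $i\ge1$. It follows that $N=N_i$, so $\mathbf k=\mathbf k^i$ and $\xi\in B_i$. ∎

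**Proof of Theorem 1.** Let $S$ be given by (3)–(5), with the test of Lemma 2, and by

$$\dot\tau=1-|\dot z_{p+1}|^2,\qquad t-1\le\tau\le1.\tag{8}$$

The state dimension is $d+4+(p+3)+2(p+2)=7d+47$. All velocities except $\dot y$ are bounded.

*Step 1: description of the processes.* Let $O$ be the union of the intervals of a certificate. By (6), $|\dot z_{p+1}|=1$ on $O$, while $\dot z_{p+1}=0$ a.e. outside $O$. So the equation in (8) gives $\tau(t)=\operatorname{meas}([0,t]\setminus O)$. The inequalities in (8) hold if and only if $\operatorname{meas}O=1$.

Thus an $a$-process is the same thing as a number $b\in[0,1]$, a Lipschitz arc $y$, and a certificate of total length $1$. Since $\dot y=0$ on $O$, we have $|y(t)-y(t')|\le\|\dot y\|_\infty|\tau(t)-\tau(t')|$. So the process has a trace, which is clearly unique. This step is valid for any test.

The pairs (an $a$-process, its trace) form a Borel set. Projecting it proves (b).

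*Step 2: choice of the code.* If $\mathcal A$ is empty, take $a=-1$. Otherwise write $\mathcal A=F(Z)$, with $F$ injective if $\mathcal A$ is Borel.

For $j\ge1$ and $\nu\in Z$, consider the sets of points of $Z$ that share an initial segment of length at least $j$ with $\nu$. Take the set $V$ given by the shortest such segment for which $\operatorname{diam}F(V)\le2^{-j}$. It exists because $F$ is continuous. These sets form a countable partition $\mathcal P_j$ of $Z$ into nonempty closed sets, and $\mathcal P_{j+1}$ refines $\mathcal P_j$. Since $Z$ is closed, a decreasing sequence $V_j\in\mathcal P_j$ has exactly one common point.

By induction on $j$, assign to each $V\in\mathcal P_j$ a nondegenerate compact interval $I_{j,V}\subset[0,1]$ with rational ends and length at most $2^{-j}$. Do this so that intervals with the same $j$ are disjoint, and $I_{j+1,V'}\subset I_{j,V}$ when $V'\subset V$.

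Let $\tau_j$ be the value of $\tau_G$ on $G_j$. Choose a cube $D_{j,V}\subset\mathbb R^d$ with rational vertices and side at most $2^{2-j}$ that contains $F(\nu)(\tau_j)$ for all $\nu\in V$. Let $a$ be the number given by Lemma 2 for the boxes

$$\{\alpha_j\}\times\{\beta_j\}\times I_{j,V}\times D_{j,V},\qquad j\ge1,\quad V\in\mathcal P_j.\tag{9}$$

*Step 3: the traces.* Take an $a$-process, with trace $\gamma$. By Lemma 2, each interval of its certificate is one of the $G_j$. The total length is $1$, so every $G_j$ occurs and $\tau=\tau_G$. For each $j$ there is therefore $V_j\in\mathcal P_j$ such that

$$b\in I_{j,V_j},\qquad\gamma(\tau_j)\in D_{j,V_j}.$$

The first inclusion determines $V_j$ and forces $V_{j+1}\subset V_j$. Let $\nu$ be the common point of the $V_j$. The second inclusion gives

$$|\gamma(\tau_j)-F(\nu)(\tau_j)|\le\sqrt d\;2^{2-j}.$$

The set $\{\tau_j\}=\tau_G(G)$ is dense in $[0,1]$, so every point of $[0,1]$ is the limit of a subsequence of $(\tau_j)$. By continuity, $\gamma=F(\nu)$.

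Conversely, let $\nu\in Z$, and let $V_j\in\mathcal P_j$ contain $\nu$. Take for $b$ the only common point of the intervals $I_{j,V_j}$. Put $y=F(\nu)\circ\tau_G$, and give $G_j$ the label of the box (9) with $V=V_j$. By Step 1 this is an $a$-process, and it is the only one that leads to $\nu$.

So the $a$-processes are in bijection with $Z$, and passing to the trace is the map $F$. This proves (a). ∎

**Theorem 2 (Universal problem)** *Fix $n,m$ and take the system of Theorem 1 with $d=n+m+1$. Let $\mathrm P(a)$ be the problem of minimizing the last coordinate of $y(2)$ over the $a$-processes. For every problem (1) with Borel data and every schedule, there are $a\in[-1,1]$ and a cost-preserving bijection between the admissible processes of (1) and those of $\mathrm P(a)$. The process that corresponds to $(x,u)$ has the output*

$$y(t)=\Big(x(\tau_G(t)),\ \int_0^{\tau_G(t)}u(s)\,ds,\ J(x,u)\Big).$$

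*In particular, the two problems have the same infimum, and their globally optimal processes correspond bijectively.*

**Proof.** Let $\mathcal A$ be the set of Lipschitz arcs $(x,v,w)$ such that $v(0)=0$, the process $(x,\dot v)$ is admissible in (1), and $w\equiv J(x,\dot v)$. By the last paragraph of Section 1, $\mathcal A$ is Borel. The map $(x,v,w)\mapsto(x,\dot v)$ is a bijection of $\mathcal A$ onto the set of admissible processes. It remains to apply Theorem 1(a). ∎

The only nonconvex restriction on the velocity above is the equation in (8). For compact families of arcs it can be avoided.

**Theorem 3 (Convex velocity sets)** *For every $d$ there is a system (2), with $S$ elementary and code in $\mathbb R^3$, whose velocity sets are convex, compact (possibly empty) and uniformly bounded, and which has the following property. For every schedule and every nonempty compact set $\mathcal A$ of $1$-Lipschitz arcs $[0,1]\to\mathbb R^d$, there is a code for which all processes have the clock $\tau_G$ and the set of traces is $\mathcal A$. If $\mathcal A$ consists of one arc, the code can be chosen so that the process is unique.*

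**Proof.** The code is a constant vector $(a,a',a'')$. Keep (3)–(5), with the test of Lemma 2. Add a second copy of (4), (5), written for $a'$ and new variables $\rho',Y',z'$, with the same $y$ and $h$. Add a scalar auxiliary variable $\sigma$, and replace (8) by

$$|\dot y|\le\dot\tau\le1,\quad\rho\dot\tau=0,\quad t-1\le\tau\le1,\quad\rho'\le\rho,\quad\dot\sigma=\rho',\quad\sigma\ge a''+t-2 .$$

Whenever (5) applies we have $t>0$, so $\dot h=h/t$ is fixed by the state. All other restrictions on the velocity are convex. The velocity is bounded, because (5) implies $\rho'\le1$. Every process has a $1$-Lipschitz trace.

Write $\mathcal A=F(Z)$, where $Z=\{0,1\}^{\mathbb N}$, or $Z$ is a point if $\mathcal A$ is a single arc. Choose $a$ as in Step 2. The partitions $\mathcal P_j$ are now finite. Let $\kappa_j$ be the largest value of $\kappa$ among the labels of the boxes (9) with the given $j$.

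Let the integer $M$ bound all arcs of $\mathcal A$. Choose $a'$ by Lemma 2 for the boxes $\{\alpha_j\}\times\{\beta_j\}\times[0,1]\times[-M,M]^d$, with labels so large that their values $\kappa'_j$ of $\kappa$ satisfy $\kappa_j'\ge\kappa_j$. Put

$$a''=\sum_{j\ge1}\Big(\frac{\beta_j-\alpha_j}{2\kappa_j'}\Big)^2 .$$

In any process, both certificates consist of some of the intervals $G_j$. By (6), $\sigma(2)=\int_0^2\rho'\,dt$ is the sum of those terms of this series for which $G_j$ belongs to the second certificate. Since $\sigma(2)\ge a''$, every $G_j$ belongs to it. Then $\rho\ge\rho'>0$ on $G$, so every $G_j$ belongs to the first certificate too. Now $\dot\tau=0$ on $G$, $\dot\tau\le1$ and $\tau(2)=1$ give $\tau=\tau_G$. As in Step 3, the trace is $F(\nu)$ for some $\nu\in Z$.

Conversely, $\nu\in Z$ determines $b$, $y$ and the first certificate as in Step 3, and the second certificate must consist of all the $G_j$. We have $\rho'\le\rho$ because $\kappa'_j\ge\kappa_j$, and $a''-\sigma(t)=\int_t^2\rho'\,ds\le2-t$. The other constraints clearly hold, so $\nu$ gives exactly one process. ∎

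**Note 1** *Let $u:[0,1]\to\mathbb R^d$ be any measurable function with $|u|\le1$, and apply Theorem 3 to its primitive. For a suitable code, the fixed convex system has just one process, and $\dot y=u\circ\tau_G$ a.e. outside the pauses.*

We now compare the two notions of Definition 1. Consider the problem with free right endpoint

$$\langle l,x(1)\rangle\to\min,\qquad\dot x=u,\qquad(x,u)\in C,\qquad x(0)=x_0.\tag{10}$$

Here $C\subset\mathbb R^{2n}$ is closed and contains $\mathbb R^n\times\{0\}$, the sets $U(x)$ are uniformly bounded, and $R$ is the identity. The *rest process* is $x\equiv x_0$, $u\equiv0$. Given an affine map $c\mapsto x_0(c)$, let $\mathcal O$ be the set of $c\in[0,1]$ for which the rest process at $x_0(c)$ is a strong local minimum.

**Theorem 4 (Regularity versus weak regularity)**

*(a) The set $\mathcal O$ is always co-Suslin.*

*(b) If the rest process is regular for every $c\in[0,1]$, then $\mathcal O$ is an $F_\sigma$ set.*

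*(c) There is one problem (10), with $n=58$ and $C$ elementary, in which every rest process is weakly regular and the following holds. For every co-Suslin set $E\subset[0,1]$ there is $a$ such that $\mathcal O=E$ for $x_0(c)=(a,c,0,\dots,0)$. For $c\in E$ the rest process is a global minimum, of cost $0$. For $c\notin E$ and every $\varepsilon\in(0,1]$, some admissible control vanishing outside $[0,\varepsilon]$ has cost $-\varepsilon/4$.*

**Proof.** For $\delta>0$, let $\mathcal N_\delta$ be the set of $c$ for which some admissible arc satisfies $\|x-x_0(c)\|_\infty<\delta$ and $\langle l,x(1)-x_0(c)\rangle<0$. The complement of $\mathcal O$ is the intersection of the sets $\mathcal N_\delta$ along any sequence $\delta\to0$.

(a) Each $\mathcal N_\delta$ is the projection of a Borel set, hence Suslin. So is their countable intersection.

(b) Regularity of $u\in U(x)$ implies that $(\eta,0)\in N_C(x,u)$ only for $\eta=0$. This is Mordukhovich's criterion for the Lipschitz-like property of $U$ around $(x,u)$ [3, Theorem 4.10]. A uniformly bounded map with closed graph that has this property at every $u\in U(x)$ is Lipschitz near $x$ in the Hausdorff metric [3, Theorem 1.42]. By compactness, $U$ is Lipschitz on the $r$-neighbourhood of the segment $x_0([0,1])$ for some $r>0$.

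Let $\delta<r$, and let $x$ be an arc showing that $c\in\mathcal N_\delta$. By Filippov's theorem for Lipschitz inclusions [6], each $x_0(c')$ near $x_0(c)$ is the initial point of an admissible arc within distance $O(|c'-c|)$ of $x$. Both strict inequalities persist. So $\mathcal N_\delta$ is open in $[0,1]$, and $\mathcal O$ is $F_\sigma$.

(c) Let $S_1$ be the set of Theorem 1 for $d=1$, with the equation $\dot y=0$ added. Let the integer $\Lambda\ge1$ bound the velocities on $S_1$. Put $X_{a,c}=(a,c,0,\dots,0)\in\mathbb R^{54}$. Call the pair $(a,c)$ *solvable* if the system $(X,\dot X,t)\in S_1$ has a Lipschitz solution on $[0,2]$ starting from $X_{a,c}$. Theorem 1, applied to sets of constant arcs, gives:

$$\text{for each Suslin } A\subset[0,1]\text{ there is } a\in[-1,1]\text{ such that }(a,c)\text{ is solvable}\iff c\in A.\tag{11}$$

Take the state $x=(a,c,\lambda,s,X)\in\mathbb R^{58}$ and the cost $2\lambda(1)-s(1)$. Let $C$ be the union of four sets, in all of which $\dot a=\dot c=0$:

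1. $\dot\lambda=\dot s=0$, $\ \dot X=0$;
2. $\dot\lambda=1$, $\ \dot s=0$, $\ \dot X=0$, $\ s=0$;
3. $\dot\lambda=0$, $\ \dot s=1$, $\ \lambda>0$, $\ (X_{a,c}+X/\lambda,\ \dot X,\ s/\lambda)\in S_1$;
4. $\dot\lambda=0$, $\ \dot s=1$, $\ |\dot X|\le\Lambda$, $\ 2\lambda\le s\le3\lambda$.

In the third set, $0\le s\le2\lambda$ and $|\dot X|\le\Lambda$. Keep these inequalities, clear the denominators and allow $\lambda=0$. This adds only points of the fourth set, so $C$ is elementary.

On $C$, either $u=0$ or $|u|\ge1$. Thus $C$ coincides with $\mathbb R^n\times\{0\}$ near each point $(x,0)$, and $u=0$ is $1$-regular. Every rest process is therefore weakly regular.

Suppose that $(a,c)$ is solvable, with solution $\bar X$, and put $\bar\lambda=\varepsilon/4$. Start from $(a,c,0,\dots,0)$ and use the second set for time $\bar\lambda$. Next use the third set for time $2\bar\lambda$, with $X=\bar\lambda\,(\bar X(s/\bar\lambda)-X_{a,c})$. Then use the fourth set for time $\bar\lambda$, with $\dot X=0$, and rest afterwards. The cost is $2\bar\lambda-3\bar\lambda=-\varepsilon/4$. The arc stays within $O(\varepsilon)$ of the initial point, so the rest process is not a strong local minimum.

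Conversely, suppose that some process starting from $(a,c,0,\dots,0)$ has negative cost. The functions $\lambda$ and $s$ are nondecreasing, and $\lambda$ equals $\bar\lambda:=\lambda(1)$ wherever $s>0$. Also $\dot s=0$ a.e. where $s>3\bar\lambda$, so $s\le3\bar\lambda$. Since $s(1)>2\bar\lambda$, we get $\bar\lambda>0$.

The inequality $|\dot X|\le\Lambda\dot s$ shows that $X=\tilde X\circ s$ for a Lipschitz arc $\tilde X$ with $\tilde X(0)=0$. The Lipschitz function $s$ maps null sets, and also the set $\{\dot s=0\}$, to null sets. Hence almost every $\sigma\in(0,2\bar\lambda)$ equals $s(t)$ for a time $t$ at which the constraint holds, $\dot s(t)=1$ and $\dot X(t)=\tilde X'(\sigma)$. Only the third set is possible at such a time. Therefore $t\mapsto X_{a,c}+\tilde X(\bar\lambda t)/\bar\lambda$ solves the system $S_1$ on $[0,2]$, and $(a,c)$ is solvable.

It remains to apply (11) to $A=[0,1]\setminus E$. ∎

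An elementary set can be described by one equation with slack variables. If the set is $\bigcup_i\bigcap_j\{g_{ij}\ge0\}$, where we may assume a common range for $j$, put

$$\Phi(\,\cdot\,;v)=\prod_i\sum_j\big(g_{ij}(\cdot)-v_j^2\big)^2\ge0.\tag{12}$$

A point lies in the set if and only if $\Phi=0$ there for some $v$. Such a $v$ can be chosen as a Borel function of the point that is bounded on bounded sets: take $v_j=\sqrt{g_{ij}}$ for the first suitable $i$.

**Note 2** *The phenomenon of Theorem 4(c) also occurs for classical constraints with a convex set $C$, the setting of [2]. Form $\Phi$ for the set $C$ above. Take the controls $(\mu,u,v)$ in a large ball, the dynamics $\dot x=\mu u$, and the single polynomial equation $\mu\,[(\mu-1)^2+\Phi(x,u;v)]=0$. The admissible arcs from the initial points in question do not change. At the zero control the ball constraint is inactive, and the derivative of the equation in $\mu$ is at least $1$.*

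The same device carries the construction over to the existence question in the basic problem of the calculus of variations.

**Theorem 5 (Attainment)** *There are a polynomial $L(q,\dot q,t)$ with integer coefficients and an integer $\Gamma$ such that $L\ge(|\dot q|^2-\Gamma^2)^2$ and the following holds. For $a\in[-1,1]$ and $c\in[0,1]$, the problem*

$$\int_0^4L(q,\dot q,t)\,dt\to\min,\qquad q(0)=q(4)=(a,c,0,\dots,0),\tag{13}$$

*over absolutely continuous arcs has infimum $0$. For every Suslin set $A\subset[0,1]$ there is $a\in[-1,1]$ such that the infimum is attained exactly when $c\in A$. In particular, the set of boundary data for which a minimizer exists is not Borel.*

**Proof.** Form (12) for $S_1$. Choose $\Gamma$ so that $|\dot X|^2+|v|^2\le\Gamma^2$ at all points $(X,\dot X,t)\in S_1$ with $|X-X_{a,c}|\le2\Lambda$, for all $a,c$ considered, where $v$ is the chosen slack. Put $q=(X,V,w)$, with $w$ scalar, and

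$$L=\Phi(X,\dot X,t;\dot V)\;\Phi(X,-\dot X,4-t;\dot V)+(|\dot q|^2-\Gamma^2)^2 .$$

Suppose that $(a,c)$ is solvable. On $[0,2]$ take a solution $X$, let $\dot V$ be its slack, and choose $\dot w\ge0$ so that $|\dot q|=\Gamma$. Extend by $q(t)=q(4-t)$. Since $\Phi$ is even in the slack, $L=0$ a.e.

Conversely, let an arc of (13) have integral $0$. Then $|\dot q|=\Gamma$ a.e., so the arc is Lipschitz. For $t<2$ the second factor $\Phi$ is positive, because $S_1$ contains no point with time $4-t>2$. So the first factor vanishes a.e. on $[0,2]$, and $(a,c)$ is solvable.

In view of (11), it remains to show that the infimum is always $0$. On $[0,2]$ let $\bar X$ have the coordinates $a$, $y=c$, $\tau=\min\{t,1\}$ and $W=0$. Let $X_k$ differ from $\bar X$ only in the coordinate $z_{p+1}$, which is zero on $[0,1]$ and is a real sawtooth with slopes $\pm1$ and amplitude at most $1/k$ on $[1,2]$. By (3)–(5) and (8),

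$$(\bar X(t),\dot X_k(t),t)\in S_1\quad\text{for a.a. } t\in[0,2].$$

Let $\dot V_k(t)$ be the slack of this point. Complete $(X_k,V_k)$ to an arc $q_k$ on $[0,4]$ as before. All arguments of $\Phi$ stay bounded and $X_k\to\bar X$ uniformly. Hence $L(q_k,\dot q_k,t)\to0$ in $L^\infty$. ∎

So far the complexity has entered through a real number $a$. It is also present when all data are integers. We use the classes $\Sigma^1_1$ and $\Pi^1_1$ of computability theory [7, Ch. 16]. A set complete for either class is not arithmetical. In particular, neither it nor its complement is recursively enumerable.

**Theorem 6 (Integer data)**

*(a) There is a problem (10), with $C$ elementary and all rest processes weakly regular, for which the set of $e\in\mathbb N$ such that rest at $(e,0,\dots,0)$ is a strong local minimum is $\Pi^1_1$-complete.*

*(b) There is a computable sequence of coercive polynomials $L_e$ with integer coefficients for which the set of $e$ such that (13), with $L=L_e$ and $(a,c)=(e,0)$, has a minimizer is $\Sigma^1_1$-complete.*

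**Proof.** By Kleene's normal form theorem [7, Ch. 16], there is a uniformly computable sequence of trees $T_e$ of finite words over $\mathbb N$ such that $\{e: T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete.

Fix a computable schedule. Assign computably to each word $s$ of length $j\ge1$ a nondegenerate compact interval $I_s\subset[0,1]$ with rational ends. As in Step 2, the intervals are disjoint for words of equal length and nested under extension of words.

Take $d=1$. The set of pairs $(e,\mathbf m)$ such that

$$B(\mathbf m)=\{\alpha_j\}\times\{\beta_j\}\times I_s\times\{0\}\quad\text{for some } j\ge1 \text{ and some } s\in T_e\text{ of length } j$$

is recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem [8], there is an integer polynomial $\Psi$ such that this set consists of the pairs for which $\Psi(e,\mathbf m,\mathbf m')=0$ has a solution $\mathbf m'$ in natural numbers. Replace the test (7) by

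$$\xi\in B(\mathbf m),\qquad\Psi(a,\mathbf m,\mathbf m')=0,\qquad\mathbf k=(\mathbf m,\mathbf m').$$

By Step 1, the pair $(e,0)$ is solvable if and only if some $b$ belongs, for every $j$, to an interval $I_s$ with $s\in T_e$ of length $j$. This says that $T_e$ has an infinite branch.

The proofs of Theorems 4(c) and 5 show, for any test, that solvability is equivalent to non-optimality of the rest process and to attainment in (13). Only the constant $\Gamma$ depends on $e$, and it can be computed from $e$ and the coefficients of the $g_{ij}$. ∎

## 3. Concluding remarks

1. The rest processes in Theorem 4(c) are weakly regular and $C$ is semi-algebraic, so the maximum principle of [1] applies to the optimal ones. The remaining ones are improved, at first order, by needle variations through irregular points. Taking $E$ non-Borel shows that no condition defining a Borel set of initial points is both necessary and sufficient for optimality in this class. This covers any countable hierarchy of such conditions. The Bellman function of this problem is not Borel either. By Theorem 4(b), regularity removes the obstruction for problems of the form (10).

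2. Necessary conditions under other qualification hypotheses, or for nonregular constraints, are given in [9–12]. They make no claim to sufficiency, and there is no conflict with them.

3. Theorem 2 transfers costs and global minima. It does not assert that local minima or multipliers correspond. The constraints constructed here are highly degenerate, and nothing is claimed about generic data or small dimensions.

4. Łojasiewicz and Sussmann [13] gave reachable sets and optimal cost functions of analytic systems that are not subanalytic. Nonsmooth minimizers for polynomial sub-Riemannian structures were found in [14]. Sussmann [15] proved that an analytic system with one input entering linearly can reach any reachable point by a control that is analytic on an open dense set of times. This suggests that a device such as our dense set of pauses is unavoidable. Our systems have many inputs, so we make no claim about the single-input questions in [16, Problem I].

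5. Several ingredients have antecedents. Gluing bumps along the singular locus of an algebraic differential equation is Rubel's idea [17]. His equation, like that of Bournez and Pouly [18], is universal in the sense of approximation, whereas Theorem 1 prescribes the whole set of traces exactly. Recognizing integers by a periodic function, in combination with Diophantine equations, goes back at least to Richardson [19]. Asarin and Maler [20] and Bournez [21] used accumulating switchings to reach the arithmetical and hyperarithmetical hierarchies. The sawtooth in (8) and in Theorem 5 is the classical non-attainment example associated with Bolza and Young.

6. I know of no earlier realization of all Suslin families of arcs by a semi-algebraic control system, nor of an earlier polynomial variational problem with a non-Borel attainment set.
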